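# The Deficit in Stam's Inequality is the Sample Complexity Exponent of Entropy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of differential entropy from $n=e^{Rd}$ samples as the dimension $d$ grows, with a bound on the Fisher information as the only smoothness assumption. For densities whose log-likelihood and squared score concentrate, we prove an all-or-nothing threshold, located at the deficit per coordinate in Stam's isoperimetric inequality. Above it, a single estimator that knows nothing about the density has error $o(d)$. Below it, no estimator can guarantee error $Bd$, for any constant $B$. Without the concentration assumption, we determine the limiting minimax risk per coordinate exactly, both for the entropy and for density estimation under Kullback–Leibler loss. The fixed $k$-nearest neighbor estimator does not attain the threshold: at every exponential sample size its bias is of order $d$, even for a Gaussian.

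## 1 Introduction

Entropy estimates are used to select features, measure dependence and assess generative models. In these tasks the data have many coordinates, and entropy is often reported per coordinate. The required sample size is generally understood to be exponential in the dimension. In this paper we identify the exponent.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. Write
$$h(f)=-\int f\ln f,\qquad J(f)=\int f\,|\nabla\ln f|^2,\qquad v(f)=\frac1d\int|x|^2f$$
for the entropy, the Fisher information and the power. We consider the class
$$\mathcal F_d(V,L)=\{f:\ v(f)\le V,\ J(f)\le Ld\},$$
which is nonempty exactly when $VL\ge1$. Its members may vanish, and they need not have any convexity or independence structure. Throughout,
$$d\to\infty,\qquad \frac{\ln n}{d}\to R\in(0,\infty).\tag{1}$$

Most existing theory keeps $d$ fixed. Jiao, Gao and Han [12] showed that the Kozachenko–Leonenko estimator [13] attains the minimax rate $n^{-s/(s+d)}+n^{-1/2}$ up to logarithms over Hölder balls of unknown smoothness $s\le2$. Han, Jiao, Weissman and Wu [11] found the exact rate over Lipschitz balls, and Berrett, Samworth and Yuan [4] constructed efficient weighted nearest neighbor estimators. Under (1), the factor $n^{-s/(s+d)}$ tends to a constant. The outcome is then decided by the dependence on $d$, which these bounds leave unspecified. The closest work in high dimension is by Goldfeld, Greenewald, Niles-Weed and Polyanskiy [10], who proved exponential upper and lower bounds on the sample complexity for Gaussian convolutions. To our knowledge, no matching exponent was known under a smoothness assumption alone.

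The quantity that governs the problem is
$$S(f)=h(f)+\frac d2\ln\frac{J(f)}{2\pi e\,d}.\tag{2}$$
Stam's inequality [15] states that $S(f)\ge0$, with equality for spherical Gaussians.

Informally, a lump of probability with Fisher information $J$ occupies volume at least $(2\pi ed/J)^{d/2}$, while $f$ occupies volume $e^{h(f)}$. So $f$ has room for at most $e^{S(f)}$ separate lumps. If these are randomly placed Gaussians, about $e^{S(f)}$ samples are needed to find them. We show that no other geometry is harder, although the mass may lie along curved, connected sets of unknown shape.

### 1.1 Main Contribution

Call a sequence of densities $f=f^{(d)}$ *stable* if it lies in $\mathcal F_d(V,L)$ for some fixed $V,L$ and, for $X\sim f$,
$$\mathbb E\,|\ln f(X)+h(f)|+\mathbb E\,\big|\,|\nabla\ln f(X)|^2-J(f)\big|=o(d).\tag{3}$$
Products of a fixed density with finite variance and Fisher information are stable. So are their rotations, and so are centered densities $e^{-U}$ with $cI\preceq\nabla^2U\preceq CI$.

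**Theorem 1.** *There is an estimator $\hat h$, depending only on the data, such that the following hold under (1) for every $s\ge0$.*

*(a) If $R>s$, then $(\hat h-h(f))/d\to0$ in probability for every stable sequence with $\limsup S(f)/d\le s$.*

*(b) If $R<s$, then for every estimator $\tilde h$ and every $B<\infty$ there is a stable sequence with $\limsup S(f)/d\le s$ and*
$$\liminf\ \mathbb P\big(|\tilde h-h(f)|\ge Bd\big)\ge\tfrac12 .$$

Without stability, a small part of the mass can use a large part of the power and of the Fisher information. The effect of this can be computed exactly. Let $x_R>1$ solve $\ln x+1/x=R+1$, and put
$$\Delta(\beta,R)=\begin{cases}(\beta-1)/x_R,&1\le\beta\le x_R,\\ \ln\beta-R,&\beta\ge x_R.\end{cases}$$
This is the least concave majorant of $\beta\mapsto(\ln\beta-R)_+$ on $[1,\infty)$.

**Theorem 2.** *Let $\beta=\sqrt{VL}\ge1$. Under (1),*
$$\frac1d\inf_{\tilde h}\sup_{f\in\mathcal F_d(V,L)}\Big(\mathbb E_f(\tilde h-h(f))^2\Big)^{1/2}\to\frac{\Delta(\beta,R)}2,$$
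$$\frac1d\inf_{\tilde f}\sup_{f\in\mathcal F_d(V,L)}\mathbb E_f\,D(f\|\tilde f)\to\Delta(\beta,R).$$
*Moreover, the estimator of Theorem 1 satisfies $-1\le\hat h-h(f)\le(\Delta(\beta,R)+o(1))d$ with probability tending to one, uniformly over the class.*

**Remark 1.** As $R\to\infty$, the limiting entropy risk per coordinate is asymptotic to $(\beta-1)e^{-R}/(2e)$. Here $e^{-R}$ is the limit of $n^{-1/d}$.

For comparison, the Kozachenko–Leonenko estimator is
$$\hat h_{n,k}=-\psi(k)+\frac1n\sum_{i=1}^n\ln\big(n\operatorname{vol}B(X_i,r_{i,k})\big),$$
where $r_{i,k}$ is the $k$-th nearest neighbor distance of $X_i$ and $\psi$ is the digamma function.

**Proposition 1.** *Let $f$ be the standard Gaussian density, so that $S(f)=0$. Fix $k$, and let $z\in(0,1)$ solve $\ln(1/z)-z+z^2=2R$. Under (1),*
$$\liminf\frac{\mathbb E\hat h_{n,k}-h(f)}d\ge\frac{\ln(1+z)-z+z^2}2>0 .$$

These results have the following consequences.

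- The curse of dimensionality has a sharp exponent, and the deficit in Stam's inequality acquires an operational meaning. The estimator adapts to the deficit, the power and the Fisher information.
- The near optimality of nearest neighbors in fixed dimension [12] does not carry over to this threshold. In high dimension, a density can be determined well before the sample points are close to one another.

The proof uses several earlier ideas. Splitting a measure into concentrated pieces by optimizing an information functional is in the spirit of Austin [1]. Conditioning on weak Gaussian observations is Eldan's stochastic localization [8], which Eldan, Lehec and Shenfeld [9] used to study measures with small log-Sobolev deficit. The regularity of smoothed log-densities is used as in [14]. The passage from coverings to estimators follows [3, 18]. The lower bounds combine Gaussian codebooks, as in [10], with moment matching, as in [16, 17]. The new step is an induction in which the Gaussian observations cost nothing in the exponent, because an eigenvalue count removes the error that each one introduces.

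Section 2 proves the upper bounds and Section 3 lists open questions. The appendices contain standard facts, the lower bounds and the proofs of the lemmas.

### 1.2 Notations

We write $\gamma_t$ for the $N(0,tI)$ density, $f_t=f*\gamma_t$, and $\rho_f=\nabla\ln f$. Densities are identified with measures. We put
$$D(f\|q)=\int f\ln(f/q),\qquad J(f\|q)=\int f|\rho_f-\rho_q|^2,$$
also when $\int q<1$. The vectors $Z,Z'$ are standard Gaussian and independent of everything else.

## 2 Proof of the upper bounds in Theorems 1 and 2

Both bounds follow from a covering theorem.

**Theorem 3.** *There are finite sets $\mathcal Q=\mathcal Q_{n,d}$ of positive functions with $\int q\le1$ such that, under (1) and for large $d$,*
$$\ln|\mathcal Q|\le2ne^{-\sqrt d},\qquad -d^2-d|x|\le\ln q(x)\le d^2\quad(q\in\mathcal Q).\tag{4}$$
*The error $\mathsf D(f)=\min_{q\in\mathcal Q}D(f\|q)$ satisfies:*

*(a) $\mathsf D(f)\le(\Delta(\sqrt{VL},R)+o(1))d$ uniformly on each $\mathcal F_d(V,L)$;*

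*(b) $\mathsf D(f)=o(d)$ for each stable sequence with $\limsup S(f)/d<R$.*

Given Theorem 3, define
$$\hat h=\min_{q\in\mathcal Q}\ \frac1n\sum_{i=1}^n-\ln q(X_i).$$
By (4), the variable $\xi=d^2-\ln q(X_1)$ is nonnegative and $\mathbb E\xi^2\le C_Vd^4$. Its sample mean falls below $\mathbb E\xi-1$ with probability at most $\exp(-n/(2\mathbb E\xi^2))$. Take a union bound over $\mathcal Q$, and apply Chebyshev's inequality to the best $q$. This gives
$$h(f)-1\le\hat h\le h(f)+\mathsf D(f)+1$$
with probability $1-o(1)$, uniformly on $\mathcal F_d(V,L)$. Theorem 1(a) and the last claim of Theorem 2 follow.

For the entropy risk in Theorem 2, project $\hat h-\Delta d/2$ onto $[\frac d2\ln\frac{2\pi e}L,\frac d2\ln(2\pi eV)]$. This interval contains $h(f)$ and has length $O(d)$. For density estimation, normalize the members of $\mathcal Q$. The progressive mixture rule [18] then has risk at most $\mathsf D(f)+\ln|\mathcal Q|/(n+1)$.

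We now prepare the proof of Theorem 3. Fix $\epsilon\le1/10$ and set
$$\Omega=\{x:|x|\le\sqrt d/\epsilon\},\qquad\kappa=\epsilon^{12},\qquad t=\epsilon^{28}.$$
Until Section 2.2, implicit constants and the meaning of "large $d$" depend only on $\epsilon$.

Let $\mathcal D$ be the set of densities supported in $\Omega$ with finite Fisher information. By the Cramér–Rao inequality, $J\ge\epsilon^2d$ on $\mathcal D$. Let $\mathcal L$ consist of those $g\in\mathcal D$ that satisfy the log-Sobolev inequality
$$\kappa D(\varphi g\|g)\le J(\varphi g\|g)\quad\text{for all smooth }\varphi>0\text{ with }\textstyle\int\varphi g=1.\tag{5}$$

For a probability measure $p$ on $\Omega$, the point $x+t\rho_{p_t}(x)$ is a posterior mean and so lies in $\Omega$. Hence $\ell=\ln(p_t/q_t)$ is $2\sqrt d/(\epsilon t)$-Lipschitz for any two such measures $p,q$. By (F4) in Appendix A, there is $c=c(\epsilon)>0$ such that
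$$g_t\Big\{\big|\ell-\textstyle\int g_t\ell\big|\ge x\Big\}\le2e^{-cx^2/d}\qquad(g\in\mathcal L,\ x>0).\tag{6}$$

Next choose an integer $N=N(\epsilon)$ so large that
$$\delta=\epsilon^{-8}/N,\qquad\omega=3\delta\epsilon^{-2}+4\sqrt\delta\,\epsilon^{-1},\qquad\alpha=2\omega+\sqrt{2\omega/c}$$
satisfy $\delta\le1$ and $\alpha\le t\epsilon^8$. For $X\sim g$, define
$$K(g)=J(g)-J(g_{2t}),$$
$$G_\sigma(g)=\min_{y}\mathbb E|\rho_g(X)+\sigma X-y|^2=J(g)-2\sigma d+\sigma^2\operatorname{tr}\operatorname{Cov}(g).$$
The first quantity measures the roughness of the score, and the second its distance from a Gaussian score. Our potential is
$$\Phi_j(g)=(1+\epsilon)S(g)+\epsilon\,G_{j\delta}(g)+\epsilon^{-9}K(g),\qquad0\le j\le N.$$
All three terms are nonnegative. Therefore
$$\Phi_j(g)\le d/\epsilon\ \Longrightarrow\ G_{j\delta}(g)\le\epsilon^{-2}d,\quad K(g)\le\epsilon^8d,\quad J(g)\le3\epsilon^{-8}d.\tag{7}$$

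Put $\theta=d^{2/3}$. A density $q$ on $\Omega$ *covers* $g$ if $D(g_t\|q_t)\le\theta$. A set covers $g$ if one of its members does.

The following four lemmas hold for large $d$ and are proved in Appendix C. The first splits a density into concentrated pieces, and charges the information revealed to the potential.

**Lemma 1.** *Every $p\in\mathcal D$ is a mixture $p=\mathbb Eg$ of a random $g\in\mathcal L$ such that $\mathbb EJ(g)\le(1+\epsilon^{10})J(p)$ and*
$$\mathbb E[\Phi_j(g)+D(g\|p)]\le\Phi_j(p)\qquad(0\le j\le N).$$

The second moves from level $j$ to level $j+1$.

**Lemma 2.** *If $g\in\mathcal D$, $j<N$ and $\Phi_j(g)\le d/\epsilon$, there is $p\in\mathcal D$ with*
$$e^{-\omega d}g\le p\le e^{\omega d}g,\qquad\Phi_{j+1}(p)\le\Phi_j(g)+\epsilon d/N+1.$$

The third assembles covers of pieces.

**Lemma 3.** *Let $p\in\mathcal D$, and let $\mathcal E\subset\mathcal L$ be nonempty and covered by a set $\mathcal C$. Suppose $\lceil D(g_t\|p_t)\rceil=m$ for all $g\in\mathcal E$. Then there is a uniform average $\bar q$ of at most $4e^{m+\theta}$ members of $\mathcal C$ such that, for all $g\in\mathcal E$,*
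$$g_t\{\ln(p_t/\bar q_t)\le5\theta\}\ge\tfrac12,\qquad\int g_t\ln(p_t/\bar q_t)\le5\theta .$$

The fourth turns a rough approximation into a cover. Call $q$ *admissible* if it is smooth and positive, $\int q\le1$, and $|\rho_q|$ and $\|\nabla\rho_q\|_{\rm op}$ are at most $t^{-2}\sqrt d$ on $\Omega$.

**Lemma 4.** *For each admissible $q$ and each $m\ge0$, there is a set $\mathcal R(q,m)$ with $\ln|\mathcal R(q,m)|\le e^{m+9\epsilon d}$ that covers every $g\in\mathcal L$ satisfying*
$$S(g)\le m,\quad J(g)\le3\epsilon^{-8}d,\quad D(g\|q)\le\epsilon d,\quad J(g\|q)\le\epsilon^5J(g).$$

### 2.1 Covering the densities in $\mathcal L$

**Proposition 2.** *For large $d$ and $0\le m\le d/(2\epsilon)$, the set $\{g\in\mathcal L:\Phi_0(g)\le m\}$ has a cover $\mathcal C_0(m)$ with $\ln|\mathcal C_0(m)|\le e^{m+13\epsilon d}$.*

*Proof.* Put $e_j=(10+3(N-j)/N)\epsilon d$. We show by downward induction on $j$ that $\{g\in\mathcal L:\Phi_j(g)\le m\}$ has a cover $\mathcal C_j(m)$ with
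$$\ln|\mathcal C_j(m)|\le e^{m+e_j}\qquad\text{for }0\le m\le d/\epsilon-2\epsilon d(N-j)/N.$$
By (7), every such $g$ satisfies the first two conditions of Lemma 4.

*The case $j=N$.* Let $\sigma=N\delta=\epsilon^{-8}$. The Cramér–Rao inequality gives $G_\sigma(g)\ge(\sigma d-J(g))^2/J(g)$. With (7), this forces $J(g)\ge\sigma d/2$.

Fix a $1$-net of $\Omega$ of log-cardinality $O(d\ln d)$. Choose a net point $y$ within distance $1$ of the mean of $g$, and let $q$ be the $N(y,I/\sigma)$ density, which is admissible. Then
$$J(g\|q)\le G_\sigma(g)+\sigma^2\le2\epsilon^{-2}d\le\epsilon^5J(g).$$
The Gaussian log-Sobolev inequality gives $D(g\|q)\le J(g\|q)/(2\sigma)\le\epsilon d$. So the union of the sets $\mathcal R(q,m)$ over the net is a cover of the required size.

*From $j+1$ to $j$.* Let $g\in\mathcal L$ with $\Phi_j(g)\le m$. We proceed in four steps.

**1. Cover part of a nearby density.** Take $p$ from Lemma 2, and write $p=\mathbb Eg'$ by Lemma 1. By data processing, the nonnegative variable $\Phi_{j+1}(g')+D(g'_t\|p_t)$ has mean at most $m+\epsilon d/N+1$. By Markov's inequality, it is at most $m+\epsilon d/N+2$ with probability at least $1/O(d)$.

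Hence there are integers $m_1,m_2\ge0$ with $m_1+m_2\le m+\epsilon d/N+4$ such that the set
$$\mathcal E=\{g'\in\mathcal L:\lceil\Phi_{j+1}(g')\rceil=m_1,\ \lceil D(g'_t\|p_t)\rceil=m_2\}$$
has probability at least $1/O(d^3)$. By induction, $\mathcal C_{j+1}(m_1)$ covers $\mathcal E$. Let $\bar q$ be given by Lemma 3. Averaging over $g'$ shows that $U=\{\ln(p_t/\bar q_t)\le5\theta\}$ has $p_t(U)\ge1/O(d^3)$.

**2. Use the concentration of $g$.** The bounds $e^{-\omega d}g\le p\le e^{\omega d}g$ survive convolution. Thus $g_t(U)\ge2e^{-2\omega d}$, and $\ln(g_t/\bar q_t)\le2\omega d$ on $U$. By (6),
$$D(g_t\|\bar q_t)\le\alpha d.\tag{8}$$

**3. Recover the score.** Define $q$ by
$$\ln q=\frac1t\int_t^{2t}(\ln\bar q_\tau)*\gamma_\tau\,d\tau .$$
Jensen's inequality gives $\int q\le1$. We have $\rho_{\bar q_\tau}(x)=(\mu_\tau(x)-x)/\tau$ with $\mu_\tau(x)\in\Omega$, and Gaussian integration by parts gives $\|\nabla(\mu_\tau*\gamma_\tau)\|_{\rm op}\le\sqrt d/(\epsilon\sqrt\tau)$. So $q$ is admissible.

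By (F2), (7) and (8),
$$D(g\|q)=\frac1t\int_t^{2t}\big[h(g_\tau)-h(g)+D(g_\tau\|\bar q_\tau)\big]d\tau\le tJ(g)+\alpha d\le\epsilon d .$$
With $X\sim g$, Jensen's inequality and (F2) also give
$$\begin{aligned}J(g\|q)&\le\frac1t\int_t^{2t}\mathbb E\,|\rho_g(X)-\rho_{\bar q_\tau}(X+\sqrt\tau Z)|^2\,d\tau\\&=\frac1t\int_t^{2t}\big[J(g)-J(g_\tau)+J(g_\tau\|\bar q_\tau)\big]d\tau\\&\le K(g)+2\alpha d/t\ \le\ 3\epsilon^8d\ \le\ \epsilon^5J(g).\end{aligned}$$
Therefore $\mathcal R(q,m)$ covers $g$.

**4. Count.** The function $q$ is determined by $\bar q$. In turn, $\bar q$ is determined by $(m_1,m_2)$ and a list of at most $4e^{m_2+\theta}$ members of $\mathcal C_{j+1}(m_1)$. The logarithm of the number of possible $q$ is thus at most
$$O(\ln d)+8\exp(m+\epsilon d/N+4+\theta+e_{j+1})\le\tfrac12e^{m+e_j}.$$
Let $\mathcal C_j(m)$ be the union of the corresponding sets $\mathcal R(q,m)$. Since $e^{m+9\epsilon d}\le\frac12e^{m+e_j}$, it has the required size. ∎

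### 2.2 Covering general densities

Let $f\in\mathcal F_d(V,L)$, and let $\epsilon$ be small. In this subsection, $O(\epsilon)$ hides constants that depend on $V,L,R$ but not on $\epsilon$. The dimension is large in terms of all four.

**Decomposition.** The sum of $K(f_u)$ over $u\in\{0,2t,4t,\dots\}\cap[0,\epsilon]$ telescopes. So some such $u$ has $K(f_u)\le2tLd/\epsilon$. Let
$$\chi(x)=\cos\Big(\frac\pi2\min\big\{1,(2\epsilon|x|/\sqrt d-1)_+\big\}\Big),$$
and define densities $p,p'$ by $\chi^2f_u=(1-\eta)p$ and $(1-\chi^2)f_u=\eta p'$. Then $p\in\mathcal D$, and $\eta=O(\epsilon^2)$ by Markov's inequality. Direct differentiation gives
$$(1-\eta)J(p)+\eta J(p')\le J(f_u)+4\pi^2\epsilon^2/d.$$

Let $g$ equal $p'$ with probability $\eta$, and otherwise be a piece of $p$ drawn as in Lemma 1. We call these pieces *outer* and *inner*. Then $\mathbb Eg=f_u$, and by (F3),
$$\mathbb EJ(g\|f_u)=\mathbb EJ(g)-J(f_u)=O(\epsilon^{10})d,\qquad\mathbb EK(g)=O(\epsilon^{10})d.\tag{9}$$
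Put $\beta(g)=\sqrt{(v(g)+2t)J(g)/d}$, which is at least $1$. By the Cauchy–Schwarz inequality and $\ln x\le\sqrt x$, for every event $E$,
$$\mathbb E\beta(g)\le\sqrt{VL}+O(\epsilon),\qquad\mathbb E[\ln\beta(g);E]=O\big(\sqrt{\mathbb P(E)}\big).\tag{10}$$

**The approximant.** Let $m_0=\ln n-15\epsilon d$ and $D_g=D(g_t\|p_t)$. Call an inner piece *good* if $\lceil\Phi_0(g)\rceil+\lceil D_g\rceil\le m_0$, and *bad* otherwise. Group the good pieces by the pair $(m_1,m_2)=(\lceil\Phi_0(g)\rceil,\lceil D_g\rceil)$. For each group, Lemma 3 applied to $\mathcal C_0(m_1)$ gives a density $\bar q$.

Let $Q$ be the uniform average of the densities $\bar q_t$ and the Cauchy density $Q_*\propto(1+|x|^2)^{-(d+1)/2}$. The number of terms is polynomial in $d$. Finally, define $\ln q=(\ln Q)*\gamma_{u+t}$. Then $\int q\le1$, and
$$D(f\|q)=h(f_{u+t})-h(f)+D(f_{u+t}\|Q)\le\epsilon Ld+D(f_{u+t}\|Q).\tag{11}$$

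Let $\mathcal Q^\epsilon$ be the set of all $q$ obtainable from such lists and such $u$. It depends only on $\epsilon,n,d$, and is defined when $0\le m_0\le d/(2\epsilon)$. Each pair $(m_1,m_2)$ contributes at most $8e^{m_0+\theta+13\epsilon d}$ to its log-cardinality. Hence $\ln|\mathcal Q^\epsilon|\le ne^{-\epsilon d}$ for $d\ge d_0(\epsilon)$.

Enlarge $d_0$ so that $d_0(\epsilon)\ge\epsilon^{-2}$ and the pointwise bounds in (4) hold. These bounds follow from $d^{-3}Q_*\le Q\le\max\{Q_*(0),(2\pi t)^{-d/2}\}$. Let $\mathcal Q$ be the union of those $\mathcal Q^{1/i}$, $i\ge10$, that are defined and have $d\ge d_0(1/i)$. Then (4) holds, and $\mathcal Q$ eventually contains $\mathcal Q^{1/i}$ for each large $i$.

**The error.** By convexity,
$$D(f_{u+t}\|Q)\le\mathbb E\Big[\int g_t\ln\frac{p_t}Q;\ \text{inner}\Big]+\eta D(p'_t\|Q).\tag{12}$$
For a good piece, the integral is at most $o(d)$ by Lemma 3. For the other pieces we use $Q_*$. Jensen's inequality, Stirling's formula and $h(g_t)\ge h(g)$ give
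$$D(g_t\|Q_*)\le d\ln\beta(g)-S(g)+v(g)+O(\ln d).$$
By (10), the outer piece contributes $O(\epsilon)d$ to (12). For a bad piece, the integral equals $D(g_t\|Q)-D_g$. Combining this with (11),
$$\mathsf D(f)\le\mathbb E\big[d\ln\beta(g)-S(g)-D_g;\ \text{bad}\big]+O(\epsilon)d.\tag{13}$$

Since $G_0=J$, the definition of a bad piece implies
$$S(g)+D_g\ge(R-\zeta)d,\qquad\zeta=(R+16)\epsilon+\frac{\epsilon J(g)+\epsilon^{-9}K(g)}d.\tag{14}$$
By (9), $\mathbb E\zeta=O(\epsilon)$.

*Proof of Theorem 3(a).* The function $\Delta(\cdot,R)$ is concave, nondecreasing and $1$-Lipschitz. By (13), (14) and (10),
$$\frac{\mathsf D(f)}d\le\mathbb E(\ln\beta(g)-R)_++O(\epsilon)\le\Delta(\sqrt{VL},R)+O(\epsilon).$$
Let $d\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 3(b).* We show that bad pieces are rare. By data processing, every inner piece satisfies
$$S(g)+D_g\le-\int g\ln p+\frac d2\ln\frac{J(g)}{2\pi ed}.\tag{15}$$

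Let $X\sim f$ and $\xi=\ln f(X)-\ln f_u(X+\sqrt uZ)$. Then $\mathbb E\xi\le\epsilon Ld/2$ and $\mathbb Ee^{-\xi}\le1$, so $\mathbb E\xi_+\le\epsilon Ld/2+1$. Together with (3), this gives $\int f_u(-\ln f_u-h(f))_+=O(\epsilon)d$. Since $p\ge\chi^2f_u$ and $\chi^2\ln\chi^{-2}\le1$, we obtain
$$\mathbb E\Big[\Big(-\int g\ln p-h(f)\Big)_+;\ \text{inner}\Big]=O(\epsilon)d.\tag{16}$$

Next, by the triangle inequality in $L^2(g)$,
$$\sqrt{J(g)}\le\sqrt{J(f)}+\Big(\int g\,(|\rho_{f_u}|^2-J(f))_+\Big)^{1/2}+\sqrt{J(g\|f_u)}.\tag{17}$$
The integral has expectation $o(d)$ by (F2), Jensen's inequality and (3). The last term is controlled by (9), and $J(f)\ge d/V$.

Fix $\tau>0$ with $\limsup S(f)/d<R-2\tau$. By (15)–(17) and Markov's inequality, outside an event of probability $O_\tau(\epsilon)$ an inner piece has both $S(g)+D_g\le S(f)+\tau d$ and $\zeta\le\tau$. By (14), such a piece is good. Now (13) and (10) give $\mathsf D(f)=O_\tau(\sqrt\epsilon)d$. Let $\epsilon\to0$. ∎

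## 3 Future directions

Our estimator searches a family of size doubly exponential in $d$. It is natural to ask whether the threshold can be reached in time polynomial in $n$.

We have not optimized the dependence on $\epsilon$, so the proof says little about the width of the transition or about moderate $d$. The exact exponent for error $O(1)$, in place of $o(d)$, is also left open.

Finally, Proposition 1 gives only a lower bound for the Kozachenko–Leonenko estimator. Its exact worst-case risk over $\mathcal F_d(V,L)$ would be interesting to compare with Theorem 2.

## Appendix A. Definition of Fisher information and standard facts

We set $J(f)=4\int|\nabla\sqrt f|^2$ if $\sqrt f\in H^1(\mathbb R^d)$, and $J(f)=\infty$ otherwise. The densities below have finite second moment and finite Fisher information. For (F1)–(F4), see [2, 5, 6].

**(F1)** We have $S(f)\ge0$, $h(f)\le\frac d2\ln(2\pi e\,v(f))$ and $J(f)\operatorname{tr}\operatorname{Cov}(f)\ge d^2$. The first inequality is equivalent to
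$$\int\phi^2\ln\phi^2\le2a\int|\nabla\phi|^2-\frac d2\ln(2\pi e^2a)\qquad\Big(a>0,\ \int\phi^2=1\Big).$$
The entropy power $e^{2h/d}$ is superadditive under convolution.

**(F2)** For $X\sim f$ and $X'=X+\sqrt\tau Z$,
$$\rho_{f_\tau}(X')=\mathbb E[\rho_f(X)\mid X']=-\mathbb E[Z\mid X']/\sqrt\tau.$$
Also $0\le h(f_\tau)-h(f)\le\tau J(f)/2$. For any compactly supported probability measures $f,q$ and $\tau>0$, we have $\frac d{d\tau}D(f_\tau\|q_\tau)=-\frac12J(f_\tau\|q_\tau)$.

**(F3)** For a mixture $p=\mathbb Eg$ with $\mathbb EJ(g)<\infty$,
$$h(p)-\mathbb Eh(g)=\mathbb ED(g\|p),\qquad\mathbb EJ(g)-J(p)=\mathbb EJ(g\|p).$$
In particular $J$ is convex, so $\mathbb EK(g)-K(p)\le\mathbb EJ(g)-J(p)$.

**(F4)** Inequality (5) implies $\operatorname{Var}_g(\varphi)\le\frac2\kappa\int g|\nabla\varphi|^2$. It holds for $g_t$ with $1/\kappa$ replaced by $C=1/\kappa+t/2$. Hence, under $g_t$, a $\Lambda$-Lipschitz function deviates from its mean by at least $x$ with probability at most $2\exp(-x^2/(4C\Lambda^2))$.

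**(F5)** [7, Corollary 2.2.8] Let $e^{-TH}$ be a symmetric sub-Markov semigroup with Dirichlet form $\mathscr E$. Suppose that
$$\int\varphi^2\ln\varphi\le\tau\mathscr E(\varphi)+b(\tau)$$
for all $\tau>0$ and all $\varphi\ge0$ of unit $L^2$ norm in the form domain, where $b$ is continuous, decreasing and integrable at $0$. Then $\|e^{-TH}\|_{2\to\infty}\le\exp\big(\frac1T\int_0^Tb\big)$.

## Appendix B. Lower bounds

### B.1 Two indistinguishable priors

Fix $R'>R$ and $x>e^{R'}$. Choose an integer $\ell$ with $(\ell+1)(R'-R)>R$. For $1\le i\le\ell+1$, put
$$z_i=e^{-R'd}d^{\,i-1},\qquad c_i=\prod_{j\ne i}\frac{z_j}{z_j-z_i}.$$
Lagrange interpolation gives $\sum_ic_iz_i^k=0^k$ for $0\le k\le\ell$. Moreover $c_1\to1$, and $c_i\to0$ for $i\ge2$. Hence the probability measures
$$\nu_0\propto\delta_0+\sum_i(c_i)_-\delta_{z_i},\qquad\nu_1\propto\sum_i(c_i)_+\delta_{z_i}$$
have the same first $\ell$ moments, and $\nu_0\{0\}\to1$.

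Let $\Gamma=\gamma_{x-1/x}$. For $\nu\in\{\nu_0,\nu_1\}$, take independent Poisson processes $\Pi_i$ with intensities $\nu\{z_i\}z_i^{-1}\Gamma$, and set
$$\Xi=\nu\{0\}\Gamma+\sum_iz_i\sum_{y\in\Pi_i}\delta_y,\qquad F=\frac{\Xi}{|\Xi|}*\gamma_{1/x},$$
where $|\Xi|$ is the total mass. If $\Xi=0$, put $F=\gamma_x$.

We have $\mathbb E\Xi=\Gamma$ and $\operatorname{Var}\int\varphi\,d\Xi\le z_{\ell+1}\int\varphi^2\Gamma$. So $|\Xi|\to1$ and $v(F)\to x$ in probability. Also $J(F)\le xd$ always.

Under $\nu_0$, the density $F$ contains $\gamma_x$ with weight $1-o(1)$. Under $\nu_1$, it is a mixture of at most $|\Xi|e^{R'd}$ translates of $\gamma_{1/x}$. Thus, with probability $1-o(1)$,
$$\frac{h(F)}d\ge\frac12\ln(2\pi ex)-o(1)\ \text{ under }\nu_0,\qquad\frac{h(F)}d\le R'+\frac12\ln\frac{2\pi e}x+o(1)\ \text{ under }\nu_1.\tag{18}$$
The gap between these bounds is $\ln x-R'$.

We claim that the laws of $n$ samples under the two priors are at total variation distance $o(1)$. Draw a Poisson sample with intensity $2n\Xi$. With probability $1-o(1)$ it has at least $n$ points. Choosing $n$ of them at random and adding Gaussian noise produces $n$ samples from $F$.

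By the marking theorem, the locations that occur exactly $k$ times, for $k\ge1$, form independent Poisson processes with intensities $\Lambda_k(\nu)\Gamma$, where
$$\Lambda_k(\nu)=2n\int\frac{(2nz)^{k-1}}{k!}e^{-2nz}\,\nu(dz).$$
Expand the exponential and cancel the matching moments. The distance between the two Poisson samples is then at most
$$\sum_{k\ge1}|\Lambda_k(\nu_0)-\Lambda_k(\nu_1)|\le2n\sum_{i>\ell}\frac{(4nz_{\ell+1})^i}{i!}\to0,$$
by the choice of $\ell$. So the two experiments can be coupled to give the same sample with probability $1-o(1)$.

### B.2 Proof of Theorem 1(b)

Take $R'<s$ and $\ln x-R'>2B$. By the coupling and (18), under one of the two priors $\tilde h$ errs by at least $Bd$ with probability at least $\frac12-o(1)$.

It remains to check that (3) and the bound on the deficit hold in probability under both priors. A deterministic sequence can then be selected. We use the fact that $\mathbb E(\xi-a)_+\to0$ and $\liminf\mathbb E\xi\ge a$ together imply $\mathbb E|\xi-a|\to0$.

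Under $\nu_0$, we have $-\ln F\le-\ln\gamma_x+o(1)$. Since $\mathbb E[|\Xi|F]=\gamma_x$, also $\int F(y)(|y|^2/d-x)_+dy\to0$ in probability. With (18), this shows that $-\ln F(X)/d$ concentrates at $\frac12\ln(2\pi ex)$. The functional $\int F(|\rho_F|^2/d-1/x)_+$ is convex in $F$, tends to zero at $\gamma_x$, and is at most $x$ at the remaining component. It therefore tends to zero. Finally, $J(F)/d\ge1/v(F)\to1/x$. Hence (3) holds and $S(F)/d\to0$.

Under $\nu_1$, write $X=Y+Z/\sqrt x$, where $Y$ is the chosen atom. Then
$$-\ln F(X)\le R'd+\ln|\Xi|-\ln\gamma_{1/x}(X-Y),\qquad\rho_F(X)=-\sqrt x\,\mathbb E[Z\mid X].$$
These give the upper tail conditions at the levels $R'+\frac12\ln(2\pi e/x)$ and $x$.

Given their number and weights, the atoms form an i.i.d. Gaussian codebook. Its rate is below the capacity $\ln x$ of the channel $Y\mapsto X$, so by the random coding theorem [6] it can be decoded with error probability $o(1)$. The weights have entropy at least $\ln(|\Xi|/z_{\ell+1})=R'd-o(d)$. Fano's inequality therefore gives equality in the second bound of (18).

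Projecting the decoded word onto the ball of radius $\sqrt{xd}$ shows that $\mathbb E|Y-\mathbb E[Y\mid X]|^2=o(d)$. Consequently
$$J(F)=xd-x^2\,\mathbb E|Y-\mathbb E[Y\mid X]|^2=xd-o(d).$$
Hence (3) holds and $S(F)/d\to R'<s$. ∎

### B.3 Lower bounds in Theorem 2

We may assume $\beta>1$ and, after rescaling, $V=L=\beta$. Take $w\in(0,1]$ with $1-w+wx<\beta$, and let
$$f=(1-w)\gamma_1+wF.$$
Then $f\in\mathcal F_d(\beta,\beta)$ with probability $1-o(1)$, and
$$h(f)=(1-w)h(\gamma_1)+wh(F)+O(1).$$
By the coupling and (18), the entropy risk is at least $\frac12w(\ln x-R')d-o(d)$.

Now let $R'\downarrow R$. If $\beta\ge x_R$, take $w=1$ and $x\uparrow\beta$. Otherwise take $x=x_R$ and $w\uparrow(\beta-1)/(x_R-1)$. In both cases $w(\ln x-R')\to\Delta(\beta,R)$.

For density estimation, let $F$ instead be the uniform mixture of $\lceil e^{R'd}\rceil$ translates of $\gamma_{1/x}$. Draw the centers independently and uniformly from the ball of radius $\sqrt{(x-1/x)d}$. Then $f$ always lies in the class, and the Bayes risk is
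$$h(X_{n+1}\mid X_1,\dots,X_n)-\mathbb Eh(f).$$
Condition further on the component labels of all $n+1$ samples and on the centers used by the first $n$. With probability $w-o(1)$, the last sample uses a new center. Its conditional entropy is then at least $\frac d2\ln(2\pi ex)-o(d)$, by the entropy power inequality. In the other cases its conditional law is $\gamma_1$ or a translate of $\gamma_{1/x}$. So the Bayes risk is at least $w(\ln x-R')d-o(d)$, and we conclude as before. ∎

### B.4 Proof of Proposition 1

The function $R(z)=\frac12(\ln(1/z)-z+z^2)$ decreases from $\infty$ to $0$ on $(0,1)$. Take $z$ with $R(z)>R$, and put $\lambda=1/z-1$. Then
$$\mathbb Ee^{-\lambda|Z-y|^2/2}=z^{d/2}e^{-(1-z)|y|^2/2}.$$
For $|y|^2=d+o(d)$, the Chernoff bound gives
$$\mathbb P\big(|Z-y|^2\le(z+z^2)d\big)\le e^{-R(z)d+o(d)}.$$
By a union bound, $r_{1,k}^2\ge(z+z^2)d$ with probability $1-o(1)$.

A volume bound gives $\mathbb P(r_{1,k}^2\le ad)\le n(ea)^{d/2}$ for all $a>0$. Hence the negative part of $\ln(r_{1,k}^2/d)$ is uniformly integrable. By Stirling's formula, the limit inferior in the proposition is at least $R+\frac12\ln(z+z^2)$. Let $R(z)\downarrow R$. Positivity follows from $\ln(1+z)>z-z^2/2$. ∎

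## Appendix C. Proof of lemmas

### C.1 Proof of Lemma 1

On the weakly compact set of probability measures on $\Omega$, let $\Psi=J+\kappa h$, with $\Psi=\infty$ outside $\mathcal D$. By Stam's inequality, $\Psi\ge J/2-C_d$.

Along a weakly convergent sequence with $\Psi$ bounded, the square roots are bounded in $H^1$. By Rellich's theorem they converge in $L^r$ for some $r>2$, so the entropies converge. Since $J$ is lower semicontinuous, so is $\Psi$.

By compactness,
$$\Psi^*(p)=\min\{\mathbb E\Psi(g):\mathbb Eg=p\}$$
is attained, and $\Psi^*$ is convex, lower semicontinuous and at most $\Psi$. For an optimal mixture, Jensen's inequality gives
$$\Psi^*(p)\le\mathbb E\Psi^*(g)\le\mathbb E\Psi(g)=\Psi^*(p).$$
Hence $\Psi(g)=\Psi^*(g)$ almost surely.

Fix such a $g$, and let $\varphi$ be as in (5). For small $w>0$, split $g=w\varphi g+(1-w)\tilde g$. By (F3), the inequality $\Psi(g)\le w\Psi(\varphi g)+(1-w)\Psi(\tilde g)$ implies
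$$\kappa wD(\varphi g\|g)\le wJ(\varphi g\|g)+(1-w)J(\tilde g\|g).$$
The last term is $O(w^2)$, because $\tilde g/g=(1-w\varphi)/(1-w)$. Dividing by $w$ and letting $w\to0$ shows that $g\in\mathcal L$.

Let $I=\mathbb ED(g\|p)$. The inequality $\mathbb E\Psi(g)\le\Psi(p)$ reads
$$\mathbb EJ(g)\le J(p)+\kappa I.\tag{19}$$
By (F1) and (F3),
$$I\le\frac d2\,\mathbb E\ln\frac{J(g)}{\epsilon^2d}\le\frac{J(p)+\kappa I}{2\epsilon^2}.$$
So $I\le\epsilon^{-2}J(p)$, and (19) gives the first claim.

By (19), (F3) and the concavity of $\operatorname{tr}\operatorname{Cov}$, both $K$ and $G_\sigma$ increase in expectation by at most $\kappa I$. Since $J(p)\ge\epsilon^2d$, Jensen's inequality gives
$$\mathbb ES(g)\le S(p)-I+\kappa I/(2\epsilon^2).$$
Altogether,
$$\mathbb E\Phi_j(g)\le\Phi_j(p)-(1+\epsilon)I+\kappa(\epsilon^{-2}+\epsilon+\epsilon^{-9})I\le\Phi_j(p)-I.\qquad∎$$

### C.2 Proof of Lemma 2

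Let $X\sim g$ and $Y=X+Z/\sqrt\delta$. The posterior density is $g^y(x)\propto g(x)e^{-\delta|x-y|^2/2}$, and its score satisfies
$$\rho_{g^Y}(X)=\rho_g(X)+\delta(Y-X).\tag{20}$$
We bound the three terms of the potential in turn.

*Term $S$.* By (20), $\mathbb EJ(g^Y)=J(g)+\delta d$. The entropy power inequality and Stam's inequality give
$$h(g)-\mathbb Eh(g^Y)=h(g_{1/\delta})-h(\gamma_{1/\delta})\ge\frac d2\ln\Big(1+\frac{\delta d}{J(g)}\Big).$$
By Jensen's inequality, $\mathbb ES(g^Y)\le S(g)$.

*Term $G$.* By (20), $\rho_{g^Y}(X)+(\sigma+\delta)X=\rho_g(X)+\sigma X+\delta Y$. Hence $\mathbb EG_{\sigma+\delta}(g^Y)\le G_\sigma(g)$.

*Term $K$.* Let $X'=X+\sqrt{2t}Z'$. By (F2), $K(g)$ is the least mean squared error in predicting $\rho_g(X)$ from $X'$. Predict (20) by $\rho_{g_{2t}}(X')+\delta(Y-X')$. Using (F2) again,
$$\mathbb EK(g^Y)\le\mathbb E|\rho_g(X)-\rho_{g_{2t}}(X')+\delta\sqrt{2t}Z'|^2=K(g)+4\delta tJ(g_{2t})+2\delta^2td.$$
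By (7), the increase is at most $13\epsilon^{-8}\delta td\le\epsilon^{10}d/N$.

Thus $\mathbb E\Phi_{j+1}(g^Y)\le\Phi_j(g)+\epsilon d/N$. With probability at least $1-e^{-d/2}$, we have $|Y|\le\sqrt d/\epsilon+2\sqrt{d/\delta}$. Since $\Phi_{j+1}\ge0$, some $y$ in this ball gives a density $p=g^y$ with the stated bound on $\Phi_{j+1}$.

For this $y$, the function $\delta\langle y,x\rangle-\delta|x|^2/2$ has oscillation at most $\omega d$ on $\Omega$. As $p$ and $g$ both integrate to one, $e^{-\omega d}g\le p\le e^{\omega d}g$. ∎

### C.3 Proof of Lemma 3

For $g\in\mathcal E$, let $q^g\in\mathcal C$ cover $g$, and set
$$A_g=\{\ln(g_t/q^g_t)\le2\theta\}\cap\{|\ln(g_t/p_t)-m|\le\theta\}.$$
By (6), $g_t(A_g)\ge3/4$.

Start from $U=\emptyset$. While some $g\in\mathcal E$ has $g_t(U)<1/2$, select it and add $A_g$ to $U$. Each step increases $p_t(U)$ by at least $e^{-m-\theta}/4$, so there are at most $4e^{m+\theta}$ steps.

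Let $\bar q$ be the average of the selected $q^g$. On $A_g$ we have $q^g_t\ge e^{m-3\theta}p_t$. Hence $\ln(p_t/\bar q_t)\le4\theta+\ln4$ on $U$. Since $g_t(U)\ge1/2$ for every $g\in\mathcal E$, the first claim follows. By (6), the mean of $\ln(p_t/\bar q_t)$ under $g_t$ is at most $4\theta+O(\sqrt d)\le5\theta$. ∎

### C.4 Proof of Lemma 4

Let $a=d/\lceil J(g)\rceil$. This number is at most $\epsilon^{-2}$ and takes $O(d)$ possible values. For each value, define
$$W=-\ln q+\frac a2|\rho_q|^2-\frac d2\ln(2\pi e^2a),\qquad \mathcal O=\{x:|x|<2\sqrt d/\epsilon,\ W(x)<m+6\epsilon d\}.$$
Let $H$ be the operator on $L^2(\mathcal O,q)$ associated with the form $\mathscr E(\varphi)=\int q|\nabla\varphi|^2$ on $H_0^1(\mathcal O)$. It has discrete spectrum $(\lambda_i)$, and it depends only on $q,m,a$.

**$H$ has few small eigenvalues.** Let $\varphi\in H_0^1(\mathcal O)$ with $\int q\varphi^2=1$. Apply (F1) to $\phi=\varphi\sqrt q$ with parameter $a'=(1/a+1/\tau)^{-1}$. By the Cauchy–Schwarz inequality,
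$$a'|\nabla\varphi+\varphi\rho_q/2|^2\le\tau|\nabla\varphi|^2+a\varphi^2|\rho_q|^2/4.$$
Therefore
$$\int q\varphi^2\ln\varphi^2\le2\tau\mathscr E(\varphi)+m+6\epsilon d+\frac d2\ln\Big(1+\frac a\tau\Big).$$
Use (F5) with $T=a/\epsilon^2$, together with $\ln(1+x)\le\sqrt x$. Since $\int q\le1$,
$$\sum_ie^{-2T\lambda_i}=\|e^{-TH}\|_{\rm HS}^2\le\|e^{-TH}\|_{2\to\infty}^2\le e^{m+7\epsilon d}.$$
Let $\mathcal V$ be the span of the eigenfunctions with eigenvalue at most $\lambda=\epsilon^3d/(2a)$. Since $2T\lambda=\epsilon d$, we get $\dim\mathcal V\le e^{m+8\epsilon d}$.

**$\sqrt{g/q}$ has a substantial component in $\mathcal V$.** The hypothesis on $J(g\|q)$ gives $\int g|\rho_q|^2\le(1+\epsilon)J(g)$. Hence
$$\int gW\le S(g)+D(g\|q)+\epsilon d/2+O(1)\le m+2\epsilon d.$$
By (F4), $\ln q$ has variance $O(d)$ under $g$. The nonnegative function $a|\rho_q|^2/2$ has mean at most $d$. By Markov's inequality, it is at most its mean plus $\epsilon d$ with probability at least $\epsilon/(1+\epsilon)$. Thus
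$$g\{W\le m+4\epsilon d\}\ge\epsilon/2.$$

Put
$$\chi=\min\Big\{1,\frac{(m+5\epsilon d-W)_+}{\epsilon d}\Big\},\qquad\varphi=\chi\sqrt{g/q}.$$
The function $\varphi$ belongs to $H^1$, has compact support in $\mathcal O$, and satisfies $\int q\varphi^2\ge\epsilon/2$. Admissibility gives $|\nabla W|=O(d)$ on $\Omega$, so $|\nabla\chi|=O(1)$ there. Therefore
$$\mathscr E(\varphi)\le2\int g|\nabla\chi|^2+\tfrac12J(g\|q)\le\epsilon^5d/a.$$
The component of $\varphi$ orthogonal to $\mathcal V$ has squared norm at most $\mathscr E(\varphi)/\lambda\le2\epsilon^2\le\epsilon/4$. Its projection onto $\mathcal V$ thus has norm at least $\sqrt\epsilon/2$.

**The cover.** Take a $1$-net of the unit sphere of $\mathcal V$ with at most $3^{\dim\mathcal V}$ points. Some net point $\psi$ satisfies $\int q\psi\varphi\ge\sqrt\epsilon/4$. Let $q'$ be the density on $\Omega$ proportional to $\psi^2q$. Then $\int\sqrt{gq'}\ge\sqrt\epsilon/4$, and by data processing $\int\sqrt{g_tq'_t}\ge\sqrt\epsilon/4$.

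By the Paley–Zygmund inequality, $\ln(g_t/q'_t)\le\ln(64/\epsilon)$ with $g_t$-probability at least $\epsilon/64$. Now (6) gives $D(g_t\|q'_t)=O(\sqrt d)\le\theta$.

Let $\mathcal R(q,m)$ consist of all such $q'$, over all values of $a$ and all net points that do not vanish on $\Omega$. Its log-cardinality is at most $O(\ln d)+e^{m+8\epsilon d}\ln3\le e^{m+9\epsilon d}$. ∎
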